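# The Price of Averaging the Inner Problem in Online Non-Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Window-averaged bilevel local regret averages both levels of an online bilevel problem over the last $w$ rounds with weights $\eta^i$. Its minimax value is known to be $\Theta(T/W^2)$, where $W=\sum_{i<w}\eta^i$, if the inner condition number $\kappa$ is treated as a constant. We ask how long the window must be relative to $\kappa$, and whether $w$ and $\eta$ matter only through $W$. We show that the minimax regret is
$$
\Theta\Big(T\min\Big\{\kappa^2,\ \frac{\kappa^4}{W}+\eta^w\frac{\kappa^7}{W^2},\ \frac{\kappa^7}{W^2}\Big\}\Big),
$$
with no logarithmic gap. The shape of the window therefore matters. Exponential forgetting has an intermediate regime with optimal rate $T\kappa^4/W$. An anchored algorithm attains this rate, while exact minimization of the window objective does not. A sharply truncated window has no such regime. We prove this by connecting sliding windows to Steklov's problem on the size of orthogonal polynomials. The lower bounds hold for all randomized algorithms with full knowledge of the past functions.

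## 1 Introduction

In non-convex–strongly-convex online bilevel optimization (OBO), a learner chooses $x_t\in\mathcal X$ and then receives the problem
$$
\min_{x\in\mathcal X}F_t(x):=f_t(x,y_t^*(x))\quad\text{s.t.}\quad y_t^*(x)=\operatorname*{argmin}_{y\in\mathbb R^{d_2}}g_t(x,y).
$$
Jia, Wang and Chen [1] proposed averaging both $f_t$ and $g_t$ over a window and measuring stationarity for the resulting bilevel problem. This models a learner that retrains and validates on recent data. They obtained the optimal rate $T/W^2$ without any variation budget, assuming that the inner solutions $y_t^*(x)$ stay in a bounded set.

That rate is the same as in single-level optimization [2], and it hides the cost of averaging the inner problem. A new round has weight $1/W$, but its effect passes through the inner minimizer, which is a nonlinear function of the data. We determine this effect exactly, up to constants. The minimax regret per round is
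$$
\rho:=\min\Big\{\kappa^2,\ \frac{\kappa^4}{W}+\eta^w\frac{\kappa^7}{W^2},\ \frac{\kappa^7}{W^2}\Big\}.\tag{1}
$$

**Table 1.** Bounds on window-averaged bilevel local regret per round.

| Method | Bound | Scope | Theorem |
|---|---|---|---|
| WOBO [1] | $O(1/W^2)$ | fixed $\kappa$ | [1, Thm. 4.2] |
| Lower bound [1] | $\Omega(1/W^2)$ | fixed $\kappa$, hypergradient-based algorithms | [1, Thm. 4.3] |
| Follow-the-leader | $\Theta(\min\{\kappa^2,\kappa^7/W^2\})$ | all $\kappa,w,\eta$ | Proposition 4.5 |
| Algorithm 1 | $O(\rho)$ | all $\kappa,w,\eta$ | Theorem 3.2 |
| Lower bound | $\Omega(\rho)$ | all $\kappa,w,\eta$, all algorithms | Theorem 4.4 |

**Table 2.** Order of the minimax regret per round for two window shapes.

| Window | $W\le\kappa^2$ | $\kappa^2\le W\le\kappa^{5/2}$ | $\kappa^{5/2}\le W\le\kappa^3$ | $W\ge\kappa^3$ |
|---|---|---|---|---|
| Exponential, $\eta^w\le1/\kappa$ | $\kappa^2$ | $\kappa^4/W$ | $\kappa^4/W$ | $\kappa^7/W^2$ |
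| Truncated, $\eta^w=\Theta(1)$ | $\kappa^2$ | $\kappa^2$ | $\kappa^7/W^2$ | $\kappa^7/W^2$ |

Regret $O(\kappa^2)$ per round is achieved by never moving. An exponential window therefore helps only beyond length $\kappa^2$, and a truncated window only beyond $\kappa^{5/2}$. For comparison, averaging the objectives $F_t$ themselves gives $O(\kappa^2/W^2)$ per round by the argument of [2]. For long windows, averaging the inner problem costs a further factor $\kappa^5$.

For the upper bound, we control the gradient of the newest inner function at the averaged solution. At a fixed $x$, its mean square is $O(1+\eta^w\kappa)$. A moving learner can lose this protection, so our algorithm keeps its decisions near a fixed anchor.

For the lower bound, we give two ways of making this gradient large in a constant fraction of the rounds. The first forces the learner to move. The second exploits the edge of the window.

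### 1.1 Related Work

**Online Bilevel Optimization.** Windowed local regret is due to Hazan, Singh and Zhang [2]. Bilevel versions were studied in [3, 4, 5], with bounds that depend on the drift of the inner solutions. The regret considered here comes from [1], which is the closest work. Later or concurrent papers treat regret without windows [6, 7, 9] and functional inner problems [8]. Condition-number lower bounds for offline bilevel optimization [10, 11] count oracle calls, whereas ours hold with unlimited computation. Like those constructions, ours use weakly curved inner coordinates to amplify the hypergradient.

**Stability of Windowed Minimizers.** The minimizer of a sum of strongly convex functions can be far from the individual minimizers [12]. Our Theorem 3.1 is a discounted form of the be-the-leader argument [13]. Foster and Hart [14] combine discounting with finite recall for ridge regression. Schneider and Vodrahalli [15] show that mean-based algorithms run on a sliding window have linear regret. Neither paper addresses the condition-number dependence studied here.

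**Steklov's Problem.** Steklov conjectured that orthonormal polynomials are bounded when their weight is bounded below. Rakhmanov [16] disproved this, and Aptekarev, Denisov and Tulyakov [17] found the sharp growth $\sqrt n$. We use their theorem as a black box. We know of no earlier use of it in online optimization.

## 2 Preliminaries

### 2.1 Notations and Assumptions

The set $\mathcal X\subseteq\mathbb R^{d_1}$ is closed and convex with nonempty interior. Fix $L\ge1$, let $\kappa\ge2$, and put $\mu=1/\kappa$. The letters $c,C$ and all asymptotic notation hide positive constants depending only on $L$. The following assumptions hold for every $t$.

**Assumption 2.1.** The function $g_t(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 2.2.** The maps $f_t$, $\nabla f_t$, $\nabla_yg_t$, $\nabla^2_{xy}g_t$ and $\nabla^2_{yy}g_t$ are $L$-Lipschitz.

**Assumption 2.3.** We have $|f_t(x,y)|\le L$ for all $(x,y)$.

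**Assumption 2.4.** We have $\|y_t^*(x)\|\le L$ for all $x\in\mathcal X$.

A stream satisfying these assumptions is *admissible*. Up to a translation in $y$, they are the assumptions of [1] with a common constant, except for one point. Assumption 2.3 is stated in [1] only at $y=y_t^*(x)$, although the window analysis there uses it at every $y$. Our lower bounds hold under either form. Our upper bound uses the form above.

### 2.2 Window-Averaged Bilevel Local Regret

Let $w\ge1$ be an integer, let $\eta\in(0,1]$, and let $T\ge2w$. Set
$$
\zeta=\eta^w,\qquad I_t=\{s\ge1:t-w<s\le t\},\qquad W_t=\sum_{s\in I_t}\eta^{t-s}.
$$
Then $W_t=W$ for $t\ge w$, and $(1-\eta)W\le1$. Define
$$
\hat f_t=\frac1W\sum_{s\in I_t}\eta^{t-s}f_s,\qquad \hat g_t=\frac1W\sum_{s\in I_t}\eta^{t-s}g_s,
$$
$$
\hat y_t(x)=\operatorname*{argmin}_y\hat g_t(x,y),\qquad \hat F_t(x)=\hat f_t(x,\hat y_t(x)).
$$
The hypergradient is
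$$
\nabla\hat F_t=\nabla_x\hat f_t-\nabla^2_{xy}\hat g_t\,[\nabla^2_{yy}\hat g_t]^{-1}\nabla_y\hat f_t,\tag{2}
$$
evaluated at $(x,\hat y_t(x))$. By the standard estimates [18], $\hat y_t$ is $C\kappa$-Lipschitz, $\|\nabla\hat F_t\|\le C\kappa$, and $\nabla\hat F_t$ is $L_F$-Lipschitz with $L_F=C\kappa^3$. We take $L_F\ge\kappa^3$.

Fix $0<\gamma\le1/(4L_F)$, and let $\mathcal G(x,\mathbf g)=\gamma^{-1}\big(x-\mathcal P_{\mathcal X}(x-\gamma\mathbf g)\big)$ be the gradient mapping. It is $1$-Lipschitz in $\mathbf g$ and satisfies $\langle\mathbf g,\mathcal G\rangle\ge\|\mathcal G\|^2$. The regret of [1] is
$$
\mathrm{Reg}_w(T)=\sum_{t=1}^T\|\mathcal G(x_t,\nabla\hat F_t(x_t))\|^2.
$$

An *algorithm* is any randomized rule that chooses $x_t$ from the functions $(f_s,g_s)_{s<t}$, the domain and the parameters. The *minimax regret* is the best expected regret that can be guaranteed over all dimensions, domains and admissible streams.

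## 3 Upper Bounds on Window-Averaged Local Regret

### 3.1 Stability of the Averaged Inner Solution

Define the *inner residual*
$$
a_t(x)=\|\nabla_yg_t(x,\hat y_t(x))\|.
$$
Round $t$ displaces the averaged solution by about $\kappa a_t/W$, and (2) is $O(\kappa^2)$-Lipschitz in $y$. The hypergradient can thus change by about $\kappa^3a_t/W$.

Assumption 2.4 gives only $a_t=O(\sqrt\kappa)$, because $\hat y_t$ need not stay in the ball that contains the individual solutions. On average the residual can be much smaller.

**Theorem 3.1.** For every admissible stream and every fixed $x\in\mathcal X$,
$$
\sum_{t=1}^Ta_t(x)^2\le C(1+\eta^w\kappa)\,T.
$$

### 3.2 Anchored Window-Averaged Online Bilevel Optimizer

The residual is $O(\kappa)$-Lipschitz in $x$. A learner that stays within distance $r$ of $x_1$ therefore has mean square residual $O(1+\zeta\kappa+\kappa^2r^2)$. Staying that close costs $O(1/r^2)$ in squared stationarity. Balancing $1/r^2$ against $\kappa^8r^2/W^2$ gives the rate $\kappa^4/W$.

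Algorithm 1 implements this balance. It combines the stopping-rule loop of [1, 2] with a quadratic anchor, a familiar device for making gradients small in convex optimization [19].

**Algorithm 1** (Anchored WOBO). Input: $x_1\in\mathcal X$, $\nu\ge0$, $\delta>0$. For $t=1,\dots,T$:

1. Output $x_t$ and receive $f_t,g_t$.
2. Set $x\leftarrow x_1$ if $\nu\|x_t-x_1\|^2>4L$, and $x\leftarrow x_t$ otherwise.
3. Compute $\tilde{\mathbf g}$ with $\|\tilde{\mathbf g}-\nabla\hat F_t(x)\|\le\delta/4$, and put $G=\mathcal G(x,\tilde{\mathbf g}+\nu(x-x_1))$.
4. If $\|G\|>\delta$, set $x\leftarrow x-\gamma G$ and return to step 3. Otherwise set $x_{t+1}=x$.

**Theorem 3.2.** If $\rho=\kappa^2$, play $x_1$ in every round. Otherwise run Algorithm 1 with $\delta=\sqrt\rho$, taking $\nu=\kappa^4/W$ if $W<\kappa^3$ and $\nu=0$ if $W\ge\kappa^3$. On every admissible stream,
$$
\mathrm{Reg}_w(T)\le CT\rho.
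$$
For $\gamma=1/(4L_F)$, step 3 is executed $O(TW/\kappa^2)$ times in total.

Step 3 can be carried out by gradient descent on the inner problem and on the linear system in (2). This takes $O(\kappa\log(\kappa W))$ gradients and Hessian-vector products of the averaged functions [18].

## 4 Lower Bounds on Window-Averaged Local Regret

In this section $L\ge L_0$, and $L_0,C_0$ are sufficiently large absolute constants. Theorems 4.1–4.3 each assert that there are a domain and a distribution over admissible streams on which **every algorithm** has the stated expected regret.

### 4.1 The Influence of a Single Round

**Theorem 4.1.** For all $\kappa,w,\eta$, there is an instance with $d_1=1$ and $d_2\le3$ on which
$$
\mathbb E\,\mathrm{Reg}_w(T)\ge cT\min\{\kappa^2,\ \kappa^6/W^2\}.
$$

The inner function has a small oscillation whose wavelength is comparable to the displacement caused by one round. The newest round therefore randomizes the sign of the hypergradient.

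**Remark.** The appendix of [1] displays an explicit coefficient of order $\kappa^2$ in front of $T/W^2$. Theorem 4.1 shows that no algorithm achieves this coefficient. Its derivation splits the averaged hypergradient into per-round terms, but (2) is nonlinear in the inner functions. Their rate for fixed $\kappa$ is unaffected, and Lemma A.2 supplies the required stability estimate.

### 4.2 Forcing the Learner to Move

**Theorem 4.2.** If $\kappa\ge C_0$ and $W\ge C_0\kappa^2$, there is an instance with $d_1,d_2=O(\log\kappa)$ on which
$$
\mathbb E\,\mathrm{Reg}_w(T)\ge cT\min\{\kappa^4/W,\ \kappa^7/W^2\}.
$$

The averaged objective slopes toward a target that cycles through $\Theta(\kappa)$ locations. A learner away from the target pays for the slope, and a learner near it meets a large residual. Each location is the target for only an $O(1/\kappa)$ fraction of the time, which is consistent with Theorem 3.1.

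### 4.3 The Edge of the Window

**Theorem 4.3.** If $\eta^w\kappa\ge C_0$ and $W\ge C_0\kappa^2$, there is an instance with $d_1=1$ on which
$$
\mathbb E\,\mathrm{Reg}_w(T)\ge cT\min\{\kappa^2,\ \eta^w\kappa^7/W^2\}.
$$

Consider ridge regression on a sliding window of $n$ stationary unit features with constant labels. The squared residuals sum to at most $n$. The newest residual, however, is comparable to the value of an orthonormal polynomial whose weight is bounded below. By [17] it can have order $\sqrt n$, and by stationarity it then has this order in every window. The proof transfers this phenomenon to arbitrary $w$ and $\eta$.

### 4.4 The Minimax Regret

**Theorem 4.4.** For all $\kappa\ge2$, $w\ge1$, $\eta\in(0,1]$ and $T\ge2w$, the minimax regret is $\Theta(T\rho)$, with $\rho$ given by (1).

*Follow-the-leader* denotes any rule that plays a global minimizer of $\hat F_{t-1}$ in round $t$. We consider it on compact domains.

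**Proposition 4.5.** For all such parameters, the worst-case regret of follow-the-leader is $\Theta(T\min\{\kappa^2,\kappa^7/W^2\})$.

For an exponential window with $W=\kappa^{5/2}$, follow-the-leader is thus no better than never moving. Algorithm 1 improves on both by a factor of order $\sqrt\kappa$.

**Remark.** On domains of diameter at most $2/\kappa$, the minimax regret is
$$
\Theta\big(T\min\{\kappa^2,\ (1+\eta^w\kappa)\kappa^6/W^2\}\big).
$$
The instances of Theorems 4.1 and 4.3 have such domains. The upper bound follows from the proof of Theorem 3.2 with $\nu=0$ and $\delta^2$ equal to this rate per round, because $a_t(x_t)\le a_t(x_1)+C$. Here the two window shapes differ by a full factor $\kappa$ for every $W\ge\kappa^{5/2}$.

## 5 Conclusion and Discussion

We determined the minimax window-averaged bilevel local regret jointly in the condition number, the window length and the decay rate. The truncation term becomes negligible once $\eta^w\le1/\kappa$, which requires only $w$ of order $W\log\kappa$.

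Our hard instances use compact domains, and we do not determine the rate for $\mathcal X=\mathbb R^{d_1}$. We also do not claim that the oracle cost of Algorithm 1 is optimal. The rate for quadratic inner problems is another natural question.

## Appendix A. Proofs of Section 3

### A.1 Preliminary Lemmas

Fix $x$ and suppress it from the notation. Put
$$
\ell_s(y)=g_s(x,y)-\min_{y'}g_s(x,y'),\qquad \Phi_t=\sum_{s\in I_t}\eta^{t-s}\ell_s(\hat y_t),
$$
with $\ell_s=0$ for $s\le0$ and $\Phi_0=0$.

**Lemma A.1.** For all $s,t\ge1$,
$$
0\le\Phi_t\le CW_t,\qquad \ell_s(\hat y_t)\le C\kappa,\qquad \|\nabla\ell_s(\hat y_t)\|\le C\sqrt\kappa.
$$

*Proof.* We have $\frac\mu2\|y-y_s^*\|^2\le\ell_s(y)\le\frac L2\|y-y_s^*\|^2$. Comparing $\hat y_t$ with $y=0$ gives $\Phi_t\le L^3W_t/2$. Hence $\|\hat y_t-y_s^*\|^2\le L^3\kappa$ for at least one $s\in I_t$, and so $\|\hat y_t\|\le C\sqrt\kappa$. Smoothness and Assumption 2.4 give the remaining bounds. ∎

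**Lemma A.2.** Let $W\ge2$ and $t\ge2$. With $\Delta_t(x)=\kappa^3(1+a_t(x)+\zeta\sqrt\kappa)/W$,
$$
\|\nabla\hat F_t(x)-\nabla\hat F_{t-1}(x)\|\le C\Delta_t(x),\qquad |\hat F_t(x)-\hat F_{t-1}(x)|\le C\kappa^{-2}\Delta_t(x).
$$

*Proof.* Since $W\ge2$, we have $\eta\ge1/2$, and therefore $W_t\le1+\eta W_{t-1}\le3\eta W_{t-1}$. Optimality of $\hat y_t$ gives
$$
\eta W\nabla_y\hat g_{t-1}(x,\hat y_t)=-\nabla\ell_t(\hat y_t)+\zeta\nabla\ell_{t-w}(\hat y_t).
$$
The function $W\hat g_{t-1}(x,\cdot)$ is $\mu W_{t-1}$-strongly convex. By Lemma A.1,
$$
\|\hat y_t-\hat y_{t-1}\|\le C\kappa(a_t+\zeta\sqrt\kappa)/W_t.\tag{3}
$$

Let $\bar f_t,\bar g_t,\bar F_t$ be $\hat f_t,\hat g_t,\hat F_t$ multiplied by $W/W_t$. The first two are convex combinations of the data. From round $t-1$ to round $t$, only the weight of index $t$ increases, so the weight vectors differ by $2/W_t$ in $\ell_1$.

Each of the four derivatives in (2), computed for $\bar f,\bar g$, therefore changes by at most $C(1/W_t+\|\hat y_t-\hat y_{t-1}\|)$. The same bound holds for $\bar F$ itself. Formula (2) is $C\kappa^2$-Lipschitz in these four derivatives, since they are bounded and the Hessians are at least $\mu I$. Finally,
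$$
\hat F_t-\hat F_{t-1}=\frac{W_t}W(\bar F_t-\bar F_{t-1})+\frac{W_t-W_{t-1}}W\bar F_{t-1},
$$
where $0\le W_t-W_{t-1}\le1$, $|\bar F_{t-1}|\le L$ and $\|\nabla\bar F_{t-1}\|\le C\kappa$. Substituting (3) proves both claims. ∎

### A.2 Proof of Theorem 3.1

Separating the newest and the departing round gives
$$
\Phi_t\ge\ell_t(\hat y_t)+\eta\Phi_{t-1}-\zeta\ell_{t-w}(\hat y_t).
$$
Sum over $t$ and use Lemma A.1, $W_T\le T$ and $(1-\eta)W\le1$:
$$
\sum_{t=1}^T\ell_t(\hat y_t)\le\Phi_T+(1-\eta)\sum_{t<T}\Phi_t+C\zeta\kappa T\le C(1+\zeta\kappa)T.
$$
Smoothness gives $a_t^2\le2L\ell_t(\hat y_t)$, which completes the proof. ∎

### A.3 Proof of Theorem 3.2

The case $\rho=\kappa^2$ follows from $\|\nabla\hat F_t\|\le C\kappa$. Suppose $\rho<\kappa^2$. Then $W>\kappa^2$, $\rho\ge\kappa^6/W^2$ and $\nu\le\rho<L_F$.

**Step 1: Descent and anchoring.** Put $P_t(x)=\hat F_t(x)+\frac\nu2\|x-x_1\|^2$. A step with $\|G\|>\delta$ changes $P_t$ by at most
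$$
-\gamma\|G\|^2+\frac{\gamma\delta}4\|G\|+\frac{(L_F+\nu)\gamma^2}2\|G\|^2\le-\frac{\gamma\rho}2.
$$
The loop therefore terminates.

A reset in step 2 occurs only if $P_t(x_t)>L\ge P_t(x_1)$, so it also decreases $P_t$. After step 2 we have $P_t(x)\le3L$ in either case. It follows that
$$
\nu\|x_{t+1}-x_1\|^2\le8L,\qquad \|\mathcal G(x_{t+1},\nabla\hat F_t(x_{t+1}))\|\le2\delta+\sqrt{8L\nu}\le C\sqrt\rho.\tag{4}
$$

**Step 2: Regret.** We claim that
$$
\sum_{t=2}^T\Delta_t(x_t)^2\le CT\rho.\tag{5}
$$
If $W\ge\kappa^3$, then $\rho=\kappa^7/W^2$, and (5) follows from Lemma A.1.

If $W<\kappa^3$, then (4) gives
$$
a_t(x_t)^2\le2a_t(x_1)^2+C\kappa^2/\nu=2a_t(x_1)^2+CW/\kappa^2.
$$
By Theorem 3.1, the left side of (5) is at most $CT(\kappa^4/W+\zeta\kappa^7/W^2)$. This is $O(T\rho)$ because $\kappa^4/W\le\kappa^7/W^2$.

The first round contributes $O(\kappa^2/W^2)$. Lemma A.2, (4) and (5) now give $\mathrm{Reg}_w(T)\le CT\rho$.

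**Step 3: Iteration count.** Let $N$ be the total number of descent steps. By Lemma A.2, (5) and Cauchy–Schwarz,
$$
\frac{N\gamma\rho}2\le2L+\sum_{t=2}^T|\hat F_t(x_t)-\hat F_{t-1}(x_t)|\le C+\frac{CT\sqrt\rho}{\kappa^2}.
$$
Since $T\ge W$ and $\sqrt\rho\ge\kappa^3/W$, the last term dominates. For $\gamma=1/(4L_F)$ we obtain $N+T=O(TW/\kappa^2)$. ∎

## Appendix B. Proofs of Section 4

All constants in this appendix are absolute. The variables $\sigma_1,\sigma_2,\dots$ are independent and uniform on $[-1,1]$. They are the only randomness in the streams, so $x_t$ is independent of $\sigma_t$.

We allow the final inner functions to be only $\mu/2$-strongly convex. Doubling them restores Assumption 2.1 and changes no solution or hypergradient.

### B.1 Preliminary Lemmas

Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$.

**Walls.** The first device confines the individual minimizers while leaving the averaged minimizer unchanged. For $0<\beta\le1$, a vector $p$ and a scalar $q$, define
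$$
\Omega_t^\beta(p,q)=\tfrac12\big(q-10(-1)^t\big)^2+\psi\big((-1)^tq+2\beta\sqrt{1+\|p\|^2}-8\big).
$$
This function is convex. Its second and third derivatives have dimension-free bounds.

**Lemma B.1.**

(i) Let $h$ be differentiable, strongly convex and minimized at $0$, and let $\|\mathbf c\|\le\beta$. The minimizer of $h(p)-\langle\mathbf c,p\rangle+\Omega_t^\beta(p,q)$ satisfies $\|p\|\le1$ and $|q|\le10$.

(ii) Let $W\ge10$ and $t\ge w$, and let $\hat q_t$ minimize the window average of the quadratic terms of $\Omega^\beta_s$. If $\beta\|p\|\le3$, all the $\psi$-terms vanish near $(p,\hat q_t)$.

*Proof.* (i) Stationarity in $q$ gives $(-1)^tq=10-\psi'\in[9,10]$. The argument of $\psi$ then exceeds $1$, so $\psi'=1$. Pairing the stationarity equation in $p$ with $p$ gives $2\|p\|^2/\sqrt{1+\|p\|^2}\le\|p\|$. Thus $\|p\|\le1$.

(ii) We have $|\hat q_t|=10\,|\sum_{i<w}(-\eta)^i|/W\le1$. Every argument of $\psi$ is at most $1+2\sqrt{10}-8<0$. ∎

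**The sensor.** The second device converts an unpredictable linear term into regret. Given $0<b\le W/(100\kappa^2)$, put
$$
\lambda=\frac{\kappa b}{5W}\le\frac\mu{500},\qquad R(\varphi)=\frac{\lambda^3}4\cos\frac\varphi\lambda.
$$
For an outer coordinate $\xi\in[-\mu,\mu]$ and inner coordinates $z,o$, define
$$
S(\xi,z,o)=\frac\mu2(z^2+o^2)-\xi z+R(z+o).
$$
Since $|R''|\le\lambda/4$ and $|R'''|\le1/4$, this function is $\mu/2$-strongly convex in $(z,o)$ and has bounded second and third derivatives.

The minimizer of $S+\Pi z$ satisfies
$$
\mu z+R'(z+o)=\xi-\Pi,\qquad \mu o+R'(z+o)=0.\tag{6}
$$
The second equation alone gives $|o|\le10^{-6}\mu$. If $\kappa|\Pi|\le0.9$, the two equations give $\|(z,o)\|\le2$.

**Lemma B.2.** Fix $\xi$ and $\Pi_0$, and let $\Pi=\Pi_0+b\sigma/W$ with $\sigma$ uniform on $[-1,1]$. Let $D=\partial_\xi\sin o$, where $o$ solves (6). With probability at least $1/10$, the gradient mapping on $[-\mu,\mu]$ satisfies
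$$
|\mathcal G(\xi,D)|\ge\kappa^2\lambda/24.
$$

*Proof.* For $\varphi=z+o$ we have $\mu\varphi+2R'(\varphi)=\xi-\Pi$. Hence $\partial_\xi\varphi=-\partial_\Pi\varphi\in[2\kappa/3,2\kappa]$.

As $\sigma$ varies, $\varphi/\lambda$ moves monotonically with speed in $[10/3,10]$, and so covers a full period. Each of the events $\cos(\varphi/\lambda)\ge1/2$ and $\cos(\varphi/\lambda)\le-1/2$ has probability at least $\pi/30>1/10$. Moreover,
$$
D=\cos(o)\,\frac{\kappa\lambda}4\cos(\varphi/\lambda)\,\partial_\xi\varphi.
$$
On these two events, respectively, $D\ge\kappa^2\lambda/24$ and $D\le-\kappa^2\lambda/24$.

Choose the event on which $-D$ points toward the farther endpoint of the interval. Then $|\mathcal G|\ge\min\{|D|,\mu/\gamma\}$, and $\mu/\gamma\ge\kappa^2$. ∎

**Probes.** The third device supplies the sensor with a force larger than a constant. Let $0<\alpha\le1$ and
$$
3\le b\le\min\{\alpha\sqrt\kappa,\ W/(100\kappa^2)\}.\tag{7}
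$$
Take a deterministic admissible *base stream* $(f_t^0,g_t^0)$ with outer variable $u\in\mathcal U$ and inner variable $y^0$. The variable $u$ may be absent. Take affine functions $\Lambda_t(y^0)$ with $\|\nabla\Lambda_t\|\le\alpha$, such that $\Lambda_t\le-2b$ at the minimizer of $g_t^0(u,\cdot)$ for every $u$.

The *probed stream* on $\mathcal U\times[-\mu,\mu]$ is
$$
f_t=f_t^0+\sin o,\qquad g_t=g_t^0+S+b^2\psi\Big(\frac{\Lambda_t(y^0)+\sigma_tz}b\Big).
$$
Call a round $t\ge w$ *loaded on* $\mathcal U_t\subseteq\mathcal U$ if there is a set $J_t\subseteq I_t$ containing $t$ such that:

- **(L1)** $\sum_{s\in J_t}\eta^{t-s}\le W/(\kappa\alpha^2)$.
- **(L2)** For every $u\in\mathcal U_t$, the minimizer of $\hat g_t^0(u,\cdot)$ satisfies $\Lambda_s\ge3b$ for $s\in J_t$ and $\Lambda_s\le-3b$ for $s\in I_t\setminus J_t$.

**Lemma B.3.** The probed stream is admissible, with $L$ increased by an absolute constant factor. Suppose round $t$ is loaded on $\mathcal U_t$. There is an event $\mathcal E_t$, determined by $\sigma_1,\dots,\sigma_{t-1}$ and of probability at least $1/2$, on which the following holds. For every $x\in\mathcal U_t\times[-\mu,\mu]$,
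$$
\Pr_{\sigma_t}\big(\|\mathcal G(x,\nabla\hat F_t(x))\|\ge\kappa^2\lambda/24\big)\ge1/10.
$$

*Proof.* The probe term is convex. Its second and third derivatives are $O(1)$ and $O(1/b)$. At the minimizer of $g_t^0+S$ we have $|z|\le2$, so the probe vanishes nearby. That point therefore also minimizes $g_t$, which proves admissibility.

In $\hat g_t$, replace probe $s$ by $b(\Lambda_s+\sigma_sz)$ for $s\in J_t$, and by zero otherwise. The resulting problem separates into a base part and a sensor part.

By strong convexity and (L1), the base minimizer moves by at most $b/\alpha$. Each $\Lambda_s$ thus changes by at most $b$.

The sensor part is $S+\Pi z$, where
$$
\Pi=\Pi_0+\frac{b\sigma_t}W,\qquad \Pi_0=\frac bW\sum_{s\in J_t\setminus\{t\}}\eta^{t-s}\sigma_s.
$$
By (L1) and (7), $\operatorname{Var}(\kappa\Pi_0)\le\kappa^2/(3W)\le1/900$. Chebyshev's inequality shows that $\mathcal E_t=\{\kappa|\Pi_0|\le1/2\}$ has probability at least $1/2$. On this event, $\kappa|\Pi|\le0.51$ and $|z|\le2<b$ for every $\sigma_t$.

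By (L2), the argument of probe $s$ now exceeds $1$ for $s\in J_t$ and is negative otherwise. The modified and original objectives therefore agree up to a constant near the modified minimizer. By convexity they have the same minimizer, and hence the same hypergradient.

The base part does not depend on $\xi$, so $\partial_\xi\hat F_t=\partial_\xi\sin o$. The gradient mapping splits over the product domain, and Lemma B.2 applies. ∎

Note that the squared threshold in these lemmas has order
$$
\kappa^4\lambda^2=\frac{\kappa^6b^2}{25W^2}.\tag{8}
$$

### B.2 Proof of Theorem 4.1

Take $b=\min\{1/2,W/(100\kappa^2)\}$, $\mathcal X=[-\mu,\mu]$, and
$$
f_t=\sin o,\qquad g_t=S+b\sigma_tz+\Omega_t^1((z,o),q).
$$
If $W<10$, omit the wall and $q$. Assumption 2.4 follows from Lemma B.1(i) when $W\ge10$, because $|\xi-b\sigma_t|\le1$. When $W<10$ it follows from (6), because $\kappa b\le0.9$.

For $t\ge w$, the averaged force on $z$ is $\Pi_0+b\sigma_t/W$, where $\Pi_0$ has mean zero and depends only on the past. We have
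$$
\operatorname{Var}(\kappa\Pi_0)\le\frac{\kappa^2b^2}{3W}\le\frac1{300}.
$$
With probability at least $1/2$, the solution of (6) thus has norm at most $2$ for all $\xi$ and $\sigma_t$. On this event the wall is inactive by Lemma B.1(ii).

Lemma B.2 and (8) give expected regret at least $c\kappa^6b^2/W^2$ in each round $t\ge w$. There are at least $T/2$ such rounds. ∎

### B.3 Proof of Theorem 4.2

Put
$$
A=\min\Big\{\sqrt\kappa,\frac{\sqrt W}{40\kappa}\Big\},\qquad r=\frac A\kappa,\qquad b=\frac A{10},\qquad\alpha=1,\qquad\theta=\frac1{100}.
$$
Condition (7) holds when $C_0$ is large.

**Step 1: Constructing a moving target.** Let $N=\lceil4\kappa\rceil$. Random sign vectors and Hoeffding's inequality give unit vectors $e_1,\dots,e_N\in\mathbb R^d$, with $d=O(\log\kappa)$, whose pairwise inner products have absolute value at most $1/10$. Extend the sequence to all integer indices by $e_{j+N}=-e_j$.

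Let $n$ be the least odd integer that is at least $w/W$. Put $H=w/n\in(W/3,W]$ and $B=H/N\ge W/(15\kappa)$. Block $j$ is the interval $[jB,(j+1)B)$, and $j(t)$ denotes the block containing $t$.

Let $m:\mathbb R\to\mathbb R^d$ equal $e_j$ on the first half of block $j$ and move linearly to $e_{j+1}$ on the second half. Then $\|m\|\le1$ and $m$ is $4/B$-Lipschitz. Since $n$ is odd, $m(t-w)=-m(t)$. Define
$$
\mathbf c_t=\frac{\theta W}{\kappa(1+\zeta)}\big(m(t)-\eta\,m(t-1)\big).
$$
We have $\|\mathbf c_t\|\le61\theta<1$. Telescoping gives
$$
\frac1W\sum_{i<w}\eta^i\mathbf c_{t-i}=\mu\theta\,m(t).\tag{9}
$$

**Step 2: Constructing the base stream.** Let $\mathcal U$ be the ball of radius $r$ about the origin in $\mathbb R^d$. With inner variables $v,v',p\in\mathbb R^d$ and $q,q',q''\in\mathbb R$, set
$$
\begin{aligned}
g_t^0={}&\tfrac\mu2\big(\|v\|^2+\|v'\|^2+\|p\|^2\big)-\langle u,v+v'\rangle-\langle\mathbf c_t,p\rangle\\
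&+\Omega_t^r(v,q)+\Omega_t^r(v',q')+\Omega_t^1(p,q''),\\
f_t^0={}&-\langle\chi(p),\chi(v'/A)\rangle,\\
\Lambda_t={}&\langle e_{j(t)},v\rangle-A/2.
\end{aligned}
$$
Here $\chi(p)$ is $p$ times a fixed smooth, compactly supported function of $\|p\|^2$ that equals $1$ for $\|p\|\le2$.

By Lemma B.1(i), this stream is admissible and $\Lambda_t\le1-A/2\le-2b$ at the individual minimizers.

For $t\ge w$, the averaged base solution is $v=v'=\kappa u$ and $p=\theta m(t)$. This follows from (9) and Lemma B.1(ii), since $r\|\kappa u\|\le A^2/\kappa\le1$. The probes do not involve $v'$ or $p$. Throughout the domain, the probed stream therefore satisfies
$$
\hat F_t(u,\xi)=-\frac\theta r\langle m(t),u\rangle+\sin o.\tag{10}
$$

Fix a round $t\ge w$ in the first half of block $j$. Such rounds form a constant fraction of $[1,T]$. Put $\mathcal U_t=\{u\in\mathcal U:\|u-re_j\|\le r/10\}$.

**Step 3: Decisions near the target.** Take $J_t=\{s\in I_t:j(s)\equiv j\pmod{2N}\}$. For $u\in\mathcal U_t$, we have $\langle e_{j(s)},\kappa u\rangle\ge0.9A$ if $s\in J_t$, and $\langle e_{j(s)},\kappa u\rangle\le0.2A$ otherwise. This proves (L2).

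Each block has at most $2B$ rounds. Every block of $J_t$ except the latest is followed by at least $H$ rounds of $I_t$ before the next block of $J_t$. These rounds have weights at least as large as those in the block. Consequently,
$$
\sum_{s\in J_t}\eta^{t-s}\le2B+\frac{2B}HW\le\frac{4W}N\le\frac W\kappa.
$$
This proves (L1), so round $t$ is loaded on $\mathcal U_t$.

**Step 4: Decisions away from the target.** The second equation in (6) holds at every averaged solution, because the probes do not involve $o$. Differentiating it gives $\|\nabla_uo\|\le(\kappa\lambda/3)\|\nabla_uz\|$.

The mixed derivative in $u$ and the inner variables has norm $\sqrt2$. Strong convexity then gives $\|\nabla_uz\|\le2\sqrt2\kappa$. Hence
$$
\|\nabla_uo\|\le\kappa^2\lambda,\qquad 2r\kappa^2\lambda=\frac{A^2\kappa^2}{25W}\le\frac\theta{400}.\tag{11}
$$

If $u\notin\mathcal U_t$, then $r-\langle e_j,u\rangle\ge\|u-re_j\|^2/(2r)\ge r/200$. By (10) and (11), the vector $\mathbf g=\nabla_u\hat F_t$ satisfies
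$$
\langle\mathbf g,u-re_j\rangle\ge\theta/400,\qquad\|\mathbf g\|\le1/r.
$$
Let $G$ be its gradient mapping on $\mathcal U$, and put $u^+=u-\gamma G$. The projection inequality and $\gamma\le r^2$ give
$$
\langle\mathbf g,u-re_j\rangle\le\gamma\langle\mathbf g,G\rangle+\langle G,u^+-re_j\rangle\le3r\|G\|.
$$
Thus $\|G\|\ge\theta/(1200r)\ge\frac23\kappa^2\lambda$, for every realization of the stream.

Together with Lemma B.3, this shows that round $t$ has expected regret at least $c\kappa^6b^2/W^2$, whichever decision is made. Since $b^2=\Theta(\min\{\kappa,W/\kappa^2\})$, the theorem follows. ∎

### B.4 Proof of Theorem 4.3

We use the following case of [17, Theorem 0.3 in the arXiv version].

**Theorem B.4** (Aptekarev, Denisov and Tulyakov). There is $c>0$ such that for every $n\ge2$ there is a probability measure on the unit circle that dominates one half of normalized Lebesgue measure, and whose orthonormal polynomial $\mathsf P$ of degree $n-1$ satisfies $\max_{|\mathsf z|=1}|\mathsf P(\mathsf z)|\ge c\sqrt n$.

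**Lemma B.5.** There are constants $c_1\in(0,1)$ and $K\ge1$ with the following property. For every sufficiently large $n$, there are unit vectors $(\phi_j)_{j\in\mathbb Z}$ in a complex Hilbert space, a complex number $\omega$ of modulus one, and a threshold $\tau\ge c_1\sqrt n$ such that, for every $l$, the minimizer $v_l^\circ$ of
$$
\|v\|^2+\sum_{l-n<j\le l}|\langle v,\phi_j\rangle-1|^2\tag{12}
$$
satisfies:

- Each number $\operatorname{Re}(\omega\langle v_l^\circ,\phi_j\rangle)$, for $l-n<j\le l$, is at distance at least $c_1\sqrt n$ from $\tau$.
- At most $K$ of these numbers exceed $\tau$, and the one with $j=l$ does.

*Proof.* Rotate the measure of Theorem B.4 so that $|\mathsf P(1)|\ge c\sqrt n$. Write it as $\mathfrak s=(\mathrm{Leb}+\mathfrak m)/2$, where $\mathfrak m$ is a probability measure. Take $\phi_j=\mathsf z^j$ in $L^2(\mathfrak m)$. Multiplication by $\mathsf z$ is unitary, so it suffices to treat $l=n-1$.

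Put $r_j=1-\langle v_l^\circ,\phi_j\rangle$. Optimality gives $v_l^\circ=\sum_{j=0}^{n-1}r_j\phi_j$. The polynomial $Q=\sum_{j=0}^{n-1}r_j\mathsf z^j$ therefore satisfies
$$
2\int Q\,\bar{\mathsf z}^{\,i}\,d\mathfrak s=r_i+\langle v_l^\circ,\phi_i\rangle=1\qquad(0\le i<n).
$$
By linearity, $2\int Q\,\overline{\mathsf P}\,d\mathfrak s=\overline{\mathsf P(1)}$.

Let $k_0>0$ be the leading coefficient of $\mathsf P$. Orthogonality gives $\int Q\,\overline{\mathsf P}\,d\mathfrak s=r_{n-1}/k_0$. Also, $1/k_0=\int\mathsf z^{n-1}\overline{\mathsf P}\,d\mathfrak s\le1$. Hence $|r_{n-1}|\ge c\sqrt n/2$.

Comparison with $v=0$ in (12) gives
$$
\|v_l^\circ\|^2+\sum_{l-n<j\le l}|r_j|^2\le n.\tag{13}
$$
For large $n$, we conclude that $|\langle v_l^\circ,\phi_l\rangle|\ge c_2\sqrt n$ for a constant $c_2>0$, and that $\sum_j|\langle v_l^\circ,\phi_j\rangle|^2\le4n$.

Choose $\omega$ so that $\omega\langle v_l^\circ,\phi_l\rangle>0$. At most $K=\lceil16/c_2^2\rceil$ of the real parts are at least $c_2\sqrt n/2$. They divide $[c_2\sqrt n/2,c_2\sqrt n]$ into at most $K+1$ intervals. Let $\tau$ be the midpoint of the longest, and take $c_1=c_2/(4K+4)$. ∎

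We use only finitely many $\phi_j$, and regard their complex span as a real Euclidean space. Fix a small constant $\epsilon>0$, depending on $c_1$, and then take $C_0$ large in terms of $\epsilon$. Constants in $O(\epsilon)$ below do not depend on $\epsilon$.

**Step 1: Choosing the schedule.** Put
$$
n=\lceil\zeta\kappa w/W\rceil,\qquad B=w/n,\qquad j(s)=\lceil s/B\rceil.
$$
Block $j$ consists of the rounds with $j(s)=j$. Since $\zeta w\le W\le w$,
$$
C_0\le n\le2\kappa,\qquad\Big(1-\frac1n\Big)\mu\le\frac{\zeta B}W\le\mu,\qquad\frac W{2\kappa}\le B\le\frac W{\zeta\kappa}.\tag{14}
$$

Let $V=\lceil W\rceil$, $E=\lceil\epsilon W\rceil$ and $t_k=w+2kV$, for all $k\ge0$ with $t_k+E\le T$. *Phase* $k$ is $(t_k-V,t_k+V]$, and *epoch* $k$ is $(t_k,t_k+E]$. A round $t$ is *good* if it belongs to an epoch and $j(t)B-t<\epsilon B$.

There are at least $T/(16W)$ epochs. By (14), each contains at least $\epsilon E/4$ good rounds. Thus a constant fraction of all rounds are good.

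**Step 2: Constructing the base stream.** There is no variable $u$, and $f_s^0=0$. For each $k$, introduce a vector $v_k$ and a real scalar $p_k$, and write $p=(p_k)_k$. Set
$$
M=\frac{\mu n}\epsilon,\qquad\beta=\sqrt{\frac{\mu n}2}\le1,\qquad\vartheta_{s,k}=\min\{1,\eta^{s-2kV}\},
$$
and
$$
\begin{aligned}
g_s^0=\Omega_s^\beta(p,q)+\sum_k\Big[&\frac{\mu+\mathbf 1\{s>t_k+V\}}2\|v_k\|^2+\frac{\vartheta_{s,k}}2\big|\langle v_k,\phi_{j(s)}\rangle-p_k\big|^2\\
&+\frac M2p_k^2-\beta\,\mathbf 1\{s\in\text{phase }k\}\,p_k\Big].
\end{aligned}
$$
During epoch $k$, the factors $\vartheta_{s,k}$ flatten the window weights, and the linear term holds $p_k$ near a prescribed label. The extra curvature after phase $k$ then returns $v_k$ to a bounded set.

The sum has a block-diagonal Hessian, and $\mu\le M\le2/\epsilon$. Assumptions 2.1 and 2.2 therefore hold with absolute constants.

For fixed $p$, the individual minimizer satisfies $\|v_k\|\le|p_k|$. Eliminating the $v_k$ and applying Lemma B.1(i) gives $\|p\|\le1$ and $\sum_k\|v_k\|^2\le1$. Thus Assumption 2.4 holds.

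**Step 3: Computing the averaged solution.** Let $t$ be good and lie in epoch $k$. First omit the $\psi$-terms of the walls. The averaged problem then separates over the indices $i$.

Let $\varpi_i$ be the normalized window weight of phase $i$, so that $\sum_i\varpi_i\le1$. Eliminating $v_i$ leaves $\frac12(M+M_i)p_i^2-\beta\varpi_ip_i$ for some $M_i\ge0$. Hence
$$
p_i=\frac{\beta\varpi_i}{M+M_i},\qquad\beta\|p\|\le\frac{\beta^2}M=\frac\epsilon2.
$$
By Lemma B.1(ii), omitting the $\psi$-terms was valid.

The last $V$ rounds have normalized weight
$$
\varpi:=\frac1W\sum_{i<V}\eta^i\ge1-e^{-1}>\frac12,
$$
because $\eta\ge1-1/W$. For $i<k$, all these rounds contain the extra curvature in $v_i$. Comparing the $i$-th subproblem with its value at zero gives $\frac14\|v_i\|^2\le\beta^2/(2M)$. In particular,
$$
\|v_i\|\le1\qquad(i<k).\tag{15}
$$

For the current index $k$, every $s\in I_t$ satisfies
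$$
\eta^{t-s}\vartheta_{s,k}=\zeta\eta^{t-t_k}\in[(1-2\epsilon)\zeta,\zeta].\tag{16}
$$
Taking $v_k=0$ shows that $M_k\le\zeta w/W\le\epsilon M$. Also, $\varpi\le\varpi_k\le\varpi+2\epsilon$. Therefore
$$
p_k=(1+O(\epsilon))\bar p,\qquad\text{where }\ \bar p:=\frac{\beta\varpi}M\ \text{ and }\ \bar p\sqrt n=\varpi\epsilon\sqrt{\kappa/2}.\tag{17}
$$

Put $l=j(t)$. By (14), (16) and the definition of a good round, $v_k=p_k\tilde v$, where $\tilde v$ minimizes
$$
\|v\|^2+\sum_{j=l-n}^l\tilde c_j|\langle v,\phi_j\rangle-1|^2.
$$
The coefficients are nonnegative, and the errors $\epsilon_j:=\tilde c_j-\mathbf 1\{j>l-n\}$ are $O(\epsilon)$.

Let $h=\tilde v-v_l^\circ$ and $r_j=1-\langle v_l^\circ,\phi_j\rangle$. Subtracting the two optimality equations and pairing with $h$ gives
$$
X:=\|h\|^2+\sum_{j=l-n}^l\tilde c_j|\langle h,\phi_j\rangle|^2\le\sum_{j=l-n}^l|\epsilon_j|\,|r_j|\,|\langle h,\phi_j\rangle|.
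$$
By (13), $\sum_{j=l-n}^l|r_j|^2\le5n$. Since $\tilde c_j\ge1/2$ for $j>l-n$, we also have $\sum_{j=l-n}^l|\langle h,\phi_j\rangle|^2\le2X$. Cauchy–Schwarz yields $\|h\|\le\sqrt X=O(\epsilon\sqrt n)$.

Together with (13) and (17), this proves that, for sufficiently small $\epsilon$,
$$
\|v_k-\bar p\,v_l^\circ\|\le\tfrac12c_1\bar p\sqrt n.\tag{18}
$$

**Step 4: Attaching the probes.** Take
$$
\alpha=\min\Big\{\sqrt{\frac\zeta{2K}},\ \frac W{100\kappa^{5/2}}\Big\},\qquad b=\frac{\alpha c_1\bar p\sqrt n}6.
$$
By (17), $b\le\alpha\sqrt\kappa$ and $b=\Theta(\min\{\sqrt{\zeta\kappa},W/\kappa^2\})$. Condition (7) holds for large $C_0$.

For $s$ in epoch $i$, put
$$
\Lambda_s=\alpha\big(\operatorname{Re}(\omega\langle v_i,\phi_{j(s)}\rangle)-\tau\bar p\big).
$$
Outside the epochs, put $\Lambda_s\equiv-3b$.

For large $C_0$ we have $\tau\bar p\ge c_1\bar p\sqrt n\ge2$. Thus $\Lambda_s\le-3b$ whenever $\|v_i\|\le1$. This covers the individual minimizers. By (15), it also covers all probes from earlier epochs at a good round $t$.

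Rounds $s\le t$ of the current epoch satisfy $t-s<E\le w/2$, so $l-n<j(s)\le l$. Let $J_t$ consist of those for which $\operatorname{Re}(\omega\langle v_l^\circ,\phi_{j(s)}\rangle)>\tau$. Lemma B.5 and (18) show that $t\in J_t$ and that (L2) holds.

The set $J_t$ meets at most $K$ blocks. By (14),
$$
\sum_{s\in J_t}\eta^{t-s}\le2KB\le\frac{2KW}{\zeta\kappa}\le\frac W{\kappa\alpha^2},
$$
which is (L1).

Every good round is therefore loaded. Lemma B.3 and (8) give
$$
\mathbb E\,\mathrm{Reg}_w(T)\ge cT\frac{\kappa^6b^2}{W^2}\ge c'T\min\Big\{\frac{\zeta\kappa^7}{W^2},\ \kappa^2\Big\}.\qquad∎
$$

### B.5 Proofs of Theorem 4.4 and Proposition 4.5

*Proof of Theorem 4.4.* The upper bound is Theorem 3.2. Let $\rho_1,\rho_2,\rho_3$ be the three minima in Theorems 4.1–4.3.

If $\kappa<C_0$ or $W<C_0\kappa^2$, then
$$
\rho\le\min\{\kappa^2,\kappa^7/W^2\}\le C_0^2\rho_1,\tag{19}
$$
and Theorem 4.1 suffices.

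Otherwise Theorem 4.2 applies. In addition, either Theorem 4.3 applies or $\rho_3\le C_0\rho_1$. The minimax regret is thus at least $cT\max\{\rho_2,\rho_3\}$, and $\rho\le\rho_2+\rho_3$. ∎

*Proof of Proposition 4.5.* A minimizer of $\hat F_{t-1}$ has zero gradient mapping for that function. Lemmas A.1 and A.2, together with $\|\nabla\hat F_t\|\le C\kappa$, give the upper bound.

For the lower bound, (19) lets us assume $\kappa\ge C_0$ and $W\ge C_0\kappa^2$. Repeat Steps 1–3 of Appendix B.3 with
$$
A=\min\{\sqrt\kappa,\ W/(10\kappa^2)\}.
$$
Condition (7) still holds. Those steps use no other property of $A$ except $A\le\sqrt\kappa$.

Suppose $t-1\ge w$, and both $t-1$ and $t$ lie in the first half of block $j$. By (10) and $|o|\le\mu$, every global minimizer $(u,\xi)$ of $\hat F_{t-1}$ satisfies
$$
\theta\big(1-\langle e_j,u\rangle/r\big)\le2\mu.
$$
Hence $\|u-re_j\|^2\le400\mu r^2$, and $u\in\mathcal U_t$ for large $C_0$.

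Lemma B.3 therefore applies in a constant fraction of the rounds. By (8), the expected regret is at least $cT\kappa^6A^2/W^2$, which has order $T\min\{\kappa^7/W^2,\kappa^2\}$. ∎
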